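# A SHORT PROOF OF MICLO'S THEOREM ON THE SINGULAR GAP OF GENERALIZED METROPOLIS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

In 2002 Miclo proved that, for a finite generalized Metropolis algorithm with irreducible rate matrix, the singular gap of any sufficiently large fixed power of the kernel has Catoni's constant $H_3$ as its exponential rate at low temperature. We deduce this theorem from an elementary estimate on a single Markov kernel, obtained by the pigeonhole principle, coupling and loop erasure. No analysis of the energy landscape is needed. We also show that $\operatorname{card}(S)-1$ iterations suffice on a state space $S$, as Miclo expected, and that in general fewer do not.

*AMS subject classifications.* Primary 60J10; secondary 15A18, 65C40.

*Key words and phrases.* Generalized Metropolis algorithm, meeting time, singular gap, Poincaré inequality, delaying effect.

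**1. Introduction.** The main result of Miclo's article [11] identifies two exponents attached to a Markov chain with rare transitions, one probabilistic and the other spectral. We first define them.

Let $S$ be a finite set with $N\ge2$ points, and let $P$ be an irreducible Markov kernel on $S$ with invariant probability $\mu$. Run two independent chains $X$ and $\tilde X$ with kernel $P$, started from $x$ and $y$, and put

$$T=\inf\{t\ge0:X_t=\tilde X_t\},\qquad M(P)=\max_{x\ne y}\mathbb E_{x,y}[T]\in[1,+\infty].$$

Write $\|\cdot\|$ for the norm of $\mathbb L^2(\mu)$, $\operatorname{Var}$ for the variance under $\mu$, and $\mathbb L^2_0$ for the subspace of centered functions. The *singular gap* of $P^n$ is

$$\lambda_n(P)=1-\|P^n\|^2_{\mathbb L^2_0\to\mathbb L^2_0}\in[0,1].$$

It is the spectral gap of $P^nP^{n*}$, denoted by $\lambda(\mu,P^nP^{n*})$ in [11].

A *generalized Metropolis algorithm* is given by a family $(P_\beta)_{\beta\ge0}$ of Markov kernels on $S$ for which the rates

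$$V(x,y)=-\lim_{\beta\to+\infty}\beta^{-1}\ln P_\beta(x,y)\in[0,+\infty]$$

exist. As in [11], we assume throughout that the directed graph $\{(x,y):V(x,y)<+\infty\}$ is strongly connected and is the support of every $P_\beta$. Let $\mu_\beta$ be the invariant probability of $P_\beta$. The virtual potential and the constant of Catoni [2] are

$$U(x)=-\lim_{\beta\to+\infty}\beta^{-1}\ln\mu_\beta(x)\in[0,+\infty),\qquad H_3=\lim_{\beta\to+\infty}\beta^{-1}\ln M(P_\beta)\in[0,+\infty].$$

Thus $H_3$ is the exit height of the complement of the diagonal for the product chain. These limits exist because invariant probabilities and finite mean exit times are quotients of polynomials with nonnegative coefficients in the transition probabilities ([7], Chapter 6). If the graph is periodic, then $M(P_\beta)=+\infty$ for all $\beta$ and $H_3=+\infty$. Beyond these definitions, we will use nothing from large deviation theory.

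**THEOREM 1.1.** *Under the above assumptions, there is an integer $n_0$ such that, for every $n\ge n_0$, the limit*

$$h(n)=-\lim_{\beta\to+\infty}\beta^{-1}\ln\lambda_n(P_\beta)$$

*exists in $[0,+\infty]$ and equals $H_3$.*

This is Theorem 4.3 of [11], together with Lemma 4.1 there, which says that $h(n)$ is eventually constant. Miclo calls it the absence of a delaying effect. His proof passes to a power of the kernel for which every local minimum of the landscape carries a loop of zero cost. A path construction from [9] then relates the singular gaps to the gap of the additive symmetrization of this power. He also uses the Holley–Stroock formula [8], the description of exit heights by elevations of paths, the invariance of $H_3$ under taking powers, and the characterization of $H_3$ by relaxation times.

We know of no other proof. Among later results, Paulin [12] compares the mixing time with $\max_{n\ge1}\lambda_n/n$, but this leaves the power $n$ free to grow with $\beta$. Coles and Pavlov [3] work with a bounded power, but their estimates involve the smallest positive entry of the kernel and do not identify the exponent.

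The aim of this note is to compare $\lambda_n(P)$ with $1/M(P)$ directly, at a fixed temperature. We keep Miclo's idea of going through the additive Dirichlet form of a suitable power. The new point is the way this power is found. The most likely position at time $m$, as a function of the starting point, is a map from $S$ to itself, and two of these maps must coincide. This observation replaces the study of local minima and of the paths joining them, and none of the results listed above is required.

Section 2 contains the whole proof of Theorem 1.1. In Section 3 we reduce $n_0$ to $N-1$, and conclude with some remarks, including a short derivation of Catoni's relaxation theorem.

**2. Meeting times and singular gaps.** Fix an irreducible kernel $P$ on $S$, drop it from the notation, and let $\mu_*=\min_x\mu(x)$. Theorem 1.1 will follow from the next estimate, in which $1/\infty=0$.

**PROPOSITION 2.1.** *For every $n\ge N^N$,*

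$$\frac1{32N^2M}\le\lambda_n\le\frac{12\,nN^2\ln(2/\mu_*)}{M}.$$

From now on, $(X_t)_{t\ge0}$ is the stationary chain with kernel $P$. For $f:S\to\mathbb R$ and $m\ge0$, set

$$D_m(f)=\|f\|^2-\|P^mf\|^2 .$$

This quantity is nondecreasing in $m$, since $P$ is a contraction, and $\lambda_m$ is the infimum of $D_m(f)/\operatorname{Var}(f)$ over nonzero centered $f$. By invariance of $\mu$, $D_m(f)$ is the $\mu$-average of the variance of $f$ under $P^m(x,\cdot)$, so that

$$D_m(f)=\sum_x\mu(x)\sum_{\{y,z\}}P^m(x,y)P^m(x,z)\,(f(y)-f(z))^2,\tag{1}$$

where the inner sum runs over unordered pairs.

The lower bound, which corresponds to the difficult half of Theorem 1.1, is the combination of the next two lemmas.

**LEMMA 2.2.** *There is an integer $l\ge1$ such that, for all $n\ge N^N$ and all $f$,*

$$\mathbb E[(f(X_l)-f(X_0))^2]\le4N\,D_n(f).$$

PROOF. For each $m\ge0$ and $x\in S$, choose $\sigma_m(x)\in S$ with $P^m(x,\sigma_m(x))\ge1/N$. Keeping in (1) only the pairs which contain $\sigma_m(x)$, we get

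$$\mathbb E\big[\big(f(X_m)-f(\sigma_m(X_0))\big)^2\big]\le N\,D_m(f).$$

There are only $N^N$ maps from $S$ to $S$, so $\sigma_i=\sigma_j$ for some $0\le i<j\le N^N$. Then $f(X_i)$ and $f(X_j)$ are compared above with the same random variable, and

$$\mathbb E[(f(X_j)-f(X_i))^2]\le2N\,D_i(f)+2N\,D_j(f)\le4N\,D_n(f).$$

By stationarity, we can take $l=j-i$. $\square$

**LEMMA 2.3.** *If $M<+\infty$, then for all $l\ge1$ and all $f$,*

$$\operatorname{Var}(f)\le8NM\,\mathbb E[(f(X_l)-f(X_0))^2].$$

A bound of this kind could be assembled from the conductance bound on mixing times (see [5], Theorem 17) and Miclo's linear Cheeger inequality [10]. We prove it directly with two classical devices: Doeblin's coupling, and the Cauchy–Schwarz inequality along a path, as in [4].

PROOF. Let $\tilde X$ be an independent copy of $X$, and let $Y$ follow $\tilde X$ up to the meeting time $T$ and $X$ afterward. By the strong Markov property, $Y$ is again a stationary chain with kernel $P$. Put $k=\lfloor2M\rfloor$. Markov's inequality gives

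$$\mathbb P[T>k\mid X_0,Y_0]\le M/(k+1)\le1/2.$$

Since $X_0$ and $Y_0$ are independent, and $X_{kl}=Y_{kl}$ on $\{T\le k\}$,

$$\begin{aligned}\operatorname{Var}(f)&=\tfrac12\,\mathbb E[(f(X_0)-f(Y_0))^2]\\&\le\mathbb E[(f(X_0)-f(Y_0))^2\,\mathbf 1_{\{T\le k\}}]\\&\le2\,\mathbb E[(f(X_0)-f(X_{kl}))^2]+2\,\mathbb E[(f(Y_{kl})-f(Y_0))^2]\\&=4\,\mathbb E[(f(X_{kl})-f(X_0))^2].\end{aligned}$$

Now erase the loops of the path $X_0,X_l,\dots,X_{kl}$. What remains joins $X_0$ to $X_{kl}$ in fewer than $N$ steps, which are distinct steps of the original path. By the Cauchy–Schwarz inequality,

$$(f(X_{kl})-f(X_0))^2\le N\sum_{r=0}^{k-1}(f(X_{(r+1)l})-f(X_{rl}))^2.$$

The sum has $k\le2M$ terms, each with expectation $\mathbb E[(f(X_l)-f(X_0))^2]$. $\square$

PROOF OF PROPOSITION 2.1. The lower bound is trivial if $M=+\infty$. Otherwise the two lemmas give $\operatorname{Var}(f)\le32N^2M\,D_n(f)$ for all $f$, as required.

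The upper bound comes from the standard $\mathbb L^2$ argument of Fill [6], and holds for every $n\ge1$. We may assume that $\lambda_n>0$. The function $g=\mathbf 1_{\{y\}}/\mu(y)-1$ is centered and $\|g\|\le\mu_*^{-1/2}$. Hence, for all $x,y\in S$ and $t\ge0$,

$$\left|\frac{P^t(x,y)}{\mu(y)}-1\right|=|P^tg(x)|\le\mu_*^{-1/2}\|P^tg\|\le\mu_*^{-1}e^{-\lambda_n\lfloor t/n\rfloor/2}.\tag{2}$$

Next, fix $z\in S$ and $t\ge1$. Whatever their past, two independent chains both end a block of $t$ steps at $z$ with probability at least $\min_xP^t(x,z)^2$. Therefore

$$M\le\frac{t}{\min_xP^t(x,z)^2}.\tag{3}$$

Choose $z$ with $\mu(z)\ge1/N$, and take $t=n\lceil2\ln(2/\mu_*)/\lambda_n\rceil$. By (2), $P^t(x,z)\ge1/(2N)$ for all $x$, so (3) yields $M\le4N^2t$. Finally $t\le3n\ln(2/\mu_*)/\lambda_n$, because $\ln(2/\mu_*)\ge\ln4>\lambda_n$. $\square$

It remains to let the temperature go to zero.

PROOF OF THEOREM 1.1. Fix $n\ge n_0=N^N$ and apply Proposition 2.1 to $P_\beta$. As $U$ is finite, $\ln(2/\min_x\mu_\beta(x))=O(\beta)$. So there are constants $c,C>0$ such that, for large $\beta$,

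$$\frac{c}{M(P_\beta)}\le\lambda_n(P_\beta)\le\frac{C\beta}{M(P_\beta)}.$$

Taking logarithms and dividing by $-\beta$ gives $h(n)=H_3$. This includes the periodic case, where all three terms vanish and $h(n)=H_3=+\infty$. $\square$

**3. The number of iterations.** In Remark 4.6(b) of [11], Miclo expected that a study of asymptotic periodicity classes would give $n_0\le N-1$. We now obtain this bound by linear algebra.

**THEOREM 3.1.** *Under the assumptions of the Introduction, $h(n)$ exists and equals $H_3$ for every $n\ge N-1$.*

By Theorem 1.1, it is enough to show that consecutive gaps are comparable from the index $N-1$ on, uniformly in the kernel. This is the content of the next lemma.

**LEMMA 3.2.** *For every irreducible kernel on $S$ and every $n\ge N-1$,*

$$\lambda_n\le\lambda_{n+1}\le4^{N-1}\lambda_n.$$

This is a quantitative form of Pták's theorem [13], according to which a contraction of a $d$-dimensional Hilbert space has spectral radius $1$ as soon as its $d$th power has norm $1$. The positivity of $\lambda_{N-1}$ for aperiodic kernels also follows from the combinatorial bound of [1]. The use of the Cayley–Hamilton theorem below is familiar from linear control theory.

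PROOF. The first inequality comes from the monotonicity of $D_n$. For the second, let $d=N-1$. The restriction of $P$ to the $d$-dimensional space $\mathbb L^2_0$ has all its eigenvalues in the closed unit disk. By the Cayley–Hamilton theorem, on this space,

$$P^d=\sum_{k=0}^{d-1}c_kP^k\qquad\text{with }|c_k|\le\binom dk.$$

In particular $\sum_kc_k^2\le(2^d-1)^2\le4^d-1$. Observe that $\sqrt{D_1}$ is a seminorm and that, by telescoping,

$$D_n(f)=\sum_{k=0}^{n-1}D_1(P^kf).\tag{4}$$

For $n\ge d$ and centered $f$, the triangle and Cauchy–Schwarz inequalities thus give

$$D_{n+1}(f)-D_n(f)=D_1(P^nf)\le(4^d-1)\sum_{k=0}^{d-1}D_1(P^{n-d+k}f)\le(4^d-1)D_n(f).$$

Hence $D_{n+1}\le4^dD_n$ on $\mathbb L^2_0$, and the lemma follows. $\square$

We close with three complements, none of which was used above.

**REMARK 3.3.** (a) The threshold $N-1$ cannot be lowered. On $S=\{1,\dots,N\}$, let $P$ send $x$ to $x+1$ for $x<N$, and send $N$ to $1$ or to $N$ with equal probabilities. Take $P_\beta=P$ for all $\beta$. This kernel is irreducible and aperiodic, so $M<+\infty$ and $H_3=0$. By (1),

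$$D_1(f)=\tfrac14\,\mu(N)\,(f(N)-f(1))^2.$$

By (4), $D_n$ is then a sum of $n$ squares of linear forms. For $n<N-1$ it vanishes at some nonzero element of $\mathbb L^2_0$, so $\lambda_n=0$ and $h(n)=+\infty$.

(b) Catoni's relaxation theorem ([2]; Theorem 1.1 in [11]) follows from the same estimates. For $\eta\ge0$, put $t_\beta=\lfloor e^{\eta\beta}\rfloor$ and

$$L(\eta)=\limsup_{\beta\to+\infty}\,\max_{x,y\in S}\big|-\beta^{-1}\ln P_\beta^{t_\beta}(x,y)-U(y)\big|.$$

The theorem states that $L(\eta)=0$ for $\eta>H_3$ and $L(\eta)>0$ for $\eta<H_3$.

Suppose that $\eta>H_3$, and take $n=N^N$. Then $\lambda_n(P_\beta)\lfloor t_\beta/n\rfloor$ grows exponentially in $\beta$, while $\ln(1/\min_x\mu_\beta(x))=O(\beta)$. By (2), $P_\beta^{t_\beta}(x,y)/\mu_\beta(y)\to1$ for all $x,y$, so $L(\eta)=0$.

Conversely, suppose that $L(\eta)=0$. Since $\mu_\beta$ is a probability on a finite set, some $z$ satisfies $U(z)=0$. Then $\min_xP_\beta^{t_\beta}(x,z)=e^{-o(\beta)}$, and (3) gives $H_3\le\eta$.

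(c) The dependence on $\mu_*$ in Proposition 2.1 can be removed. Let $n\ge1$ be such that $\lambda_n>0$, and let $K=P^n\otimes P^n$ act on $\mathbb L^2(\mu\otimes\mu)$. The centered functions form the orthogonal sum of the invariant subspaces $\mathbb L_0^2\otimes\mathbf 1$, $\mathbf 1\otimes\mathbb L_0^2$ and $\mathbb L_0^2\otimes\mathbb L_0^2$, so $K$ has norm at most $\sqrt{1-\lambda_n}$ on them.

The diagonal of $S^2$ has mass at least $1/N$. If $g$ vanishes on it, the Cauchy–Schwarz inequality gives $\operatorname{Var}(g)\ge\|g\|^2/N$, whence $\|Kg\|^2\le(1-\lambda_n/N)\|g\|^2$. The Green matrix $G$ of $K$ killed on the diagonal therefore has norm at most $2N/\lambda_n$. For $u,v$ off the diagonal we have $G(u,v)\le G(v,v)\le\|G\|$, the first inequality by the strong Markov property. Consequently

$$M\le n\max_u\sum_vG(u,v)\le\frac{2nN^3}{\lambda_n}.$$

Together with Proposition 2.1 and Lemma 3.2, this shows that, for every irreducible aperiodic kernel on $N$ points, $M\lambda_{N-1}$ lies between two positive constants depending only on $N$.
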